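# Quantile Huber Learning and the $p$-Laplacian in Continuous-Time Distributional Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

QR-DQN, IQN, and the superiority-based agents built for high-frequency control are all trained with the quantile Huber loss. We determine what these agents compute as their decision frequency increases. For drift-controlled elliptic diffusions, we prove that the learned return distributions collapse to point masses. Their locations solve a Hamilton–Jacobi–Bellman (HJB) equation in which the Laplacian is replaced by the normalized $p$-Laplacian. The exponent depends only on the number $m$ of quantiles. It has the correct value, $2$, when $m=1$. It exceeds $2$ by a universal margin for every $m\ge2$, including $m=\infty$. The limit does not depend on the Huber threshold, the risk measure, or the rescaling of the superiority. Moreover, the error can be maximal: a return that equals $1$ with probability close to one can be learned to be close to $0$.

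## 1 Introduction

An agent in a continuous-time environment acts once every $h$ units of time. As $h$ decreases, its action values merge, and value-based reinforcement learning (RL) becomes fragile. The classical remedy is to learn a rescaled advantage [2, 3]. Wiltzer et al. [1] asked how sensitive distributional RL (DRL) is to $h$. They showed that action-conditioned return distributions also merge, and they proposed an algorithm, DSUP($q$), that learns a rescaled distributional advantage, the *superiority*.

Their analysis concerns the true return distributions. DSUP($q$), however, like QR-DQN [4] and IQN [5], bootstraps through the quantile Huber loss, and it does so $1/h$ times per unit of time. Such bootstrapping has been observed to shrink the learned distribution [6, 7], an effect described in [7] as collapse to the mean. In this work, we identify the high-frequency limit of these algorithms. The learned distribution does collapse, but in general not to the mean return. We make three contributions.

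**The High-Frequency Limit.** First, we prove that the exact fixed points of quantile Huber learning converge to the solution of a $p$-Laplace HJB equation (Theorem 3.4). The result covers greedy control, in any dimension, with finitely or infinitely many quantiles.

**A Universal Exponent.** Second, we give a formula for the exponent $p_m$ and prove that $p_1=2$, while $\inf_{m\ge2}p_m>2$ (Theorem 3.3). The agent behaves as if the variance of the noise along its value gradient were multiplied by $p_m-1$.

**Consequences for Performance.** Third, we show that no rescaling of the superiority alters this limit. We also show that the bias can be nearly the whole range of returns, simultaneously for all $m\ge2$ (Theorem 4.3). Neither sampling error nor function approximation is involved.

## 2 Setting

**Notation:** We write $z_\pm=\max(\pm z,0)$, and $\|\cdot\|_j$ is the $L^j$ norm. The variable $N$ is a standard Gaussian, $\bar\Phi(z):=\mathbf P(N>z)$, and $\Psi(z):=\mathbf E(N-z)_+$.

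### 2.1 Continuous-Time RL

Following [1], we consider an MDP with state space $\mathbb R^n$, a finite action space, horizon $T\in(0,\infty)$, discount $\gamma\in(0,1]$, reward $r$, and terminal reward $f$. Under action $a$,
$$dX^a_t=b(t,X_t^a,a)\,dt+\sigma(t,X_t^a)\,dB_t .$$

**Assumption 2.1.** The functions $b$ and $r$ are bounded and Lipschitz in $(t,x)\in\mathbb R\times\mathbb R^n$. The function $f$ is bounded and uniformly continuous. The matrix $\sigma$ is smooth and bounded, with bounded derivatives and a bounded inverse.

Policy evaluation is the case of a single action, with $b$ the policy-averaged drift.

### 2.2 Quantile Huber Learning in Continuous Time

For finite $m$, let $\nu_m$ be uniform on the *levels* $(i-\frac12)/m$, $1\le i\le m$. For $m=\infty$, which models IQN, every $\tau\in(0,1)$ is a level and $\nu_\infty$ is uniform on $(0,1)$. Let $J\sim\nu_m$ be independent of all other randomness. The derivative of the quantile Huber loss with threshold $\kappa\in(0,\infty)$ is
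$$\psi^\kappa_\tau(z):=\tau\,(z_+\wedge\kappa)-(1-\tau)\,(z_-\wedge\kappa).$$
We write $\psi_\tau(z):=\tau z_+-(1-\tau)z_-$. The root $z$ of $\mathbf E\psi_\tau(Z-z)=0$ is the *$\tau$-expectile* of $Z$.

Decisions are made at the times $\mathsf T_h:=\{T,T-h,T-2h,\dots\}$. Continuing to negative times is only a convenience.

**Definition 2.2.** Fix $\Lambda\ge1$. A *Huber fixed point* is a pair of measurable functions $(\Theta_h,\theta_h)$ such that $\theta_h(T,x,\tau)=f(x)$ and, for every $t<T$ in $\mathsf T_h$, state $x$, action $a$, and level $\tau$,
$$\mathbf E\,\psi^\kappa_\tau\Big(hr(t,x)+\gamma^h\theta_h(t+h,X^a_{t+h},J)-\Theta_h(t,x,a,\tau)\Big)=0\quad\text{with } X_t^a=x. \tag{2.1}$$
Here $\theta_h(t,x,\cdot)=\Theta_h(t,x,a^\star,\cdot)$ for a *greedy* action $a^\star=a^\star(t,x)$. Greedy means that, for each $a$, some probability measure $\beta\le\Lambda\nu_m$ satisfies
$$\int\big(\Theta_h(t,x,a^\star,\tau)-\Theta_h(t,x,a,\tau)\big)\,\beta(d\tau)\ge0. \tag{2.2}$$

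The learned return distribution is the law of $\theta_h(t,x,J)$. Condition (2.2) covers maximizing the mean or the $\alpha$-CVaR. For finite $m$ and $\Lambda=m$, it covers every rule that avoids actions which another action beats at all levels.

Fixed points exist by backward induction. Roots of (2.1) and greedy actions need not be unique, and our results hold for every choice. Roots lie in the convex hull of the target's support, so
$$|\Theta_h|,\ |\theta_h|\le M_0:=\|f\|_\infty+(T+1)\|r\|_\infty\quad\text{for } t\ge-1 .$$

## 3 The High-Frequency Limit

In this section, we define the exponent $p_m$ and state our main theorem. All proofs are in Appendix B.

### 3.1 The Profile and Its Exponent

We begin with a formal calculation. Suppose $\theta_h\approx V+\sqrt h\,|\sigma^\top\nabla V|\,w(\tau)$. Temporal-difference errors then have size $\sqrt h$, so they lie in the quadratic part of the loss. At this order, (2.1) reads
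$$\mathbf E\,\psi_\tau\big(N+w(J)-w(\tau)\big)=0. \tag{3.1}$$
This equation does not involve the MDP.

Given a solution $w$ with inverse $\tau(\cdot)$, set $W:=w(J)$ and $Y:=N+W$. Linearizing (3.1) at the level $\tau(y)$ reweights outcomes by
$$\omega_y:=\tau(y)\mathbf 1_{\{Y>y\}}+(1-\tau(y))\mathbf 1_{\{Y\le y\}}.$$
Let $D(y):=\mathbf E\,\omega_y$ and $\mathbf E_y[\,\cdot\,]:=\mathbf E[\omega_y\,\cdot\,]/D(y)$. Define a Markov kernel on $\mathbb R$ by $Pg(y):=\mathbf E_y[g(W)]$.

**Proposition 3.1.** *Let $w_0=0$, and let $w_{j+1}(\tau)$ be the $\tau$-expectile of $N+w_j(J)$. Then $w_j$ converges pointwise to an increasing bijection $w:(0,1)\to\mathbb R$ that solves (3.1) and satisfies $w(1-\tau)=-w(\tau)$. The kernel $P$ has a unique invariant probability measure $\lambda$.*

**Definition 3.2.** The *exponent* of $m\in\mathbb N\cup\{\infty\}$ is
$$p_m:=1+\int\mathbf E_y\big[(Y-y)^2\big]\,\lambda(dy).$$

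**Theorem 3.3.** *We have $p_1=2$. Universal constants $c,C>0$ exist such that $2+c\le p_m\le C$ for all $2\le m\le\infty$.*

For example, when $m=2$, we have $W=\pm y$, where $y=\Psi(0)+\Psi(2y)\approx0.487$. In this case,
$$p_2=2+\frac{2y\,\Psi(0)}{3/2+\bar\Phi(2y)}\approx2.23 .$$

### 3.2 The Limit Equation

Where $\nabla V\neq0$, set
$$e:=\frac{\sigma^\top\nabla V}{|\sigma^\top\nabla V|}\quad\text{and}\quad\Delta_\infty V:=\sigma e\cdot\nabla|\sigma^\top\nabla V| .$$
For $p\ge2$, consider
$$\partial_tV+\max_a b\cdot\nabla V+\tfrac12\operatorname{tr}(\sigma\sigma^\top D^2V)+\tfrac{p-2}2\Delta_\infty V+r+(\log\gamma)V=0,\qquad V(T,\cdot)=f. \tag{3.2}$$
For $p=2$, this is the HJB equation of the MDP. For $\sigma=I$, its second-order part is half the normalized $p$-Laplacian, the operator of tug-of-war with noise [11].

**Theorem 3.4.** *Let Assumption 2.1 hold, and fix $m\in\mathbb N\cup\{\infty\}$, $\kappa$, and $\Lambda$. Equation (3.2) with $p=p_m$ has a unique bounded continuous viscosity solution $V_{p_m}$ on $(-1,T]\times\mathbb R^n$. For any Huber fixed points, any compact $\mathsf K\subset[0,T]\times\mathbb R^n$, and any $j\ge1$,*
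$$\lim_{h\downarrow0}\ \sup_{(t,x)\in\mathsf K,\ t\in\mathsf T_h}\ \int|\theta_h(t,x,\tau)-V_{p_m}(t,x)|^j\,\nu_m(d\tau)=0 .$$
*For policy evaluation, the convergence is uniform in $m$.*

Thus, in every Wasserstein distance of finite order, the learned distribution converges to the point mass at $V_{p_m}$. With $m=1$, which is $Q$-learning with a Huber loss, the limit is the optimal value function. With more quantiles, the limit solves a different equation. That equation retains no trace of the risk measure used to select actions.

Two features put this theorem outside the theory of monotone schemes [14]. First, the greedy backup is not monotone: raising one quantile can change $a^\star$ and thereby lower another. We show that, wherever a suitable barrier touches $\theta_h$, changing the action shifts the quantiles by a common amount, up to $o(h)$ (Lemma B.7). Second, the backup degenerates at levels near $0$ and $1$. We control these levels with tail bounds on $W$ that are uniform in $m$ (Lemmas B.1 and B.3).

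## 4 Algorithmic Considerations

DSUP($q$) stores quantile vectors $\theta(t,x)$ and $\chi(t,x,a)$, and chooses $a^\star$ to maximize a distortion risk measure of $\chi(t,x,a)$. It regresses
$$\Theta(t,x,a):=\theta(t,x)+h^q\big(\chi(t,x,a)-\chi(t,x,a^\star)\big)$$
onto the target in (2.1) [1, Algorithm 1].

**Proposition 4.1.** *Suppose tabular DSUP($q$) samples every action with positive probability. If its expected update vanishes everywhere, then $(\Theta,\theta)$ is a Huber fixed point with $\Lambda=m$. Hence, Theorem 3.4 applies for every $q$.*

In one dimension with constant $\sigma$, we have $\Delta_\infty V=\sigma^2V''$. So (3.2) is the usual HJB equation with $\sigma^2$ replaced by $(p_m-1)\sigma^2$.

**Example 4.2.** Let $X$ be a log-price with constant drift and volatility. Consider holding the option $f(x)=(1-e^x)_+$ of [1] to maturity. Its learned value converges to its value in a market with the same log-price drift and with volatility $\sqrt{p_m-1}\,\sigma$.

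The error can be far larger than this example suggests.

**Theorem 4.3.** *For every $\epsilon\in(0,1)$, there is a one-dimensional, single-action MDP satisfying Assumption 2.1, with returns in $[0,1]$, such that:*

1. *the return from $(0,0)$ equals $1$ with probability at least $1-\epsilon$; and*
2. *for each $\kappa$, there is an $h_0>0$ such that the learned distribution at $(0,0)$ has mean at most $\epsilon$, for all $h<h_0$ with $T/h\in\mathbb N$ and all $2\le m\le\infty$.*

Suppose the agent may take a sure payment of $2\epsilon$ at time $0$ instead of running this process. Whether it maximizes the mean or any CVaR, it takes the payment.

When actions also control the volatility, risk-sensitive agents fail in another way.

**Proposition 4.4.** *Let $dX^a=b_a\,dt+\sigma_a\,dB$ on $\mathbb R$, with distinct constants $\sigma_a>0$. Let $r=0$, $\gamma=1$, $f(x)=x$, and $2\le m<\infty$. Suppose $a^\star$ maximizes the $\alpha$-CVaR of the learned distribution, with $0<\alpha<1$. Then, for all small $h$, the agent always selects the least volatile action, whatever the drifts.*

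## 5 Related Work

Wiltzer et al. [1] bound the action gaps of true return distributions, and [10] characterizes these distributions by a differential equation. Neither studies the fixed points of the Huber loss.

The closest works on that loss are in discrete time. Rowland et al. [6] observed that treating expectiles as samples collapses the learned variance, and they showed that quantile methods need not learn correct means. Jullien et al. [7] documented collapse for Huber-trained IQN. The convergence and statistical theories in [4, 8, 9] concern exact quantile projections. To our knowledge, the limit (3.2) and the exponents $p_m$ are new.

Nonlinear averages of a single function are known to approximate $p$-Laplacians [11, 12, 13]. Here the exponent instead arises from the interaction of $m$ coupled averages. Our proof uses the relaxed limits of Barles and Perthame as in [14], Evans's perturbed test functions [15], and Nummelin's splitting [19]. Appendix A adapts standard arguments from [16, 17, 18].

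## 6 Conclusion

At high frequency, quantile Huber learning solves a $p$-Laplace HJB equation with $p>2$. Neither more quantiles nor a rescaled superiority removes the resulting bias, so a frequency-robust agent needs a different backup. Our results concern exact fixed points and provide no convergence rate. Rates, and the general limit under controlled volatility, remain open.

## A Formalism of the Limit Equation

Write (3.2) as $\partial_tV+\mathsf F(t,x,\nabla V,D^2V)+(\log\gamma)V=0$. For $q\ne0$ and $e=\sigma^\top q/|\sigma^\top q|$,
$$\mathsf F(t,x,q,X)=\tfrac12\operatorname{tr}(SS^\top X)+\mathsf H(t,x,q),\qquad S:=\sigma\big(I+(\sqrt{p-1}-1)ee^\top\big),$$
where $\mathsf H:=\max_ab\cdot q+r+\frac{p-2}2\sigma e\cdot\nabla_x|\sigma^\top q|$. The matrix $S$ is bounded and is Lipschitz in $(x,q/|q|)$. The function $\mathsf H$ is Lipschitz in $q$, and is Lipschitz in $x$ with constant $C(1+|q|)$.

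Let $\mathsf F^*$ and $\mathsf F_*$ be the upper and lower semicontinuous envelopes of $\mathsf F$. A bounded upper semicontinuous $U$ on $(-1,T]\times\mathbb R^n$ is a *subsolution* if
$$\partial_t\varphi+\mathsf F^*(t,x,\nabla\varphi,D^2\varphi)+(\log\gamma)U\ge0$$
at each local maximum of $U-\varphi$ with $t<T$ and $\varphi$ smooth. *Supersolutions* are defined symmetrically, using $\mathsf F_*$.

We call $\varphi$ *regular* at $(t_0,x_0)$ if $\nabla\varphi(t_0,x_0)\ne0$. We call it *flat* there if $\varphi=g(t)+A|x-x_0|^4$ nearby, with $A\ge0$.

**Lemma A.1.** *It suffices to check the subsolution inequality for regular and flat test functions. This remains true if $\max_a$ is replaced by $\min_a$.*

*Proof.* Let $U-\varphi$ have a strict local maximum at $(t_0,x_0)$, where $\nabla\varphi=0$. The function $U(t,x)-\varphi(t,y)-j|x-y|^4$ has local maximizers $(t_j,x_j,y_j)\to(t_0,x_0,x_0)$, with $U(t_j,x_j)\to U(t_0,x_0)$.

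If $x_j\ne y_j$ infinitely often, then $\nabla\varphi(t_j,y_j)\neq0$ for these $j$. We test with the regular function $\varphi(t,x-x_j+y_j)$ and pass to the limit.

Otherwise, $D^2\varphi(t_j,y_j)\ge0$ for large $j$, and we test with the flat function $\varphi(t,y_j)+j|x-y_j|^4$. In the limit, $\partial_t\varphi+r+(\log\gamma)U\ge0$ and $D^2\varphi\ge0$ at $(t_0,x_0)$. The latter gives $\mathsf F^*\ge r$ there. ∎

**Lemma A.2.** *If $U$ is a subsolution, $V$ is a supersolution, and $U(T,\cdot)\le f\le V(T,\cdot)$, then $U\le V$.*

*Proof.* Suppose not. For some $\epsilon>0$, the maximum of
$$U(t,x)-V(t,y)-j|x-y|^4-\eta\big(\sqrt{1+|x|^2}+\sqrt{1+|y|^2}\big)-\frac{\epsilon}{t+1}$$
is bounded below by a positive constant, for all $j$ and all small $\eta>0$. Let $z=x-y$ at a maximizer. The usual penalization argument gives $\lim_{j\to\infty}\limsup_{\eta\to0}j|z|^4=0$. By the uniform continuity of $f$, we have $t<T$ for large $j$.

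The parabolic theorem on sums [17, Theorem 8.3] supplies limiting semijets of $U$ and $V$ whose time components differ by $-\epsilon/(t+1)^2$. Their gradients are $q_i=4j|z|^2z+O(\eta)$. Their Hessians satisfy $|X_i|\le C(j|z|^2+\eta)$ and
$$X_1\xi\cdot\xi-X_2\xi'\cdot\xi'\le Cj|z|^2|\xi-\xi'|^2+C\eta(|\xi|^2+|\xi'|^2).$$
Since $U>V$ at the maximizer and $\log\gamma\le0$,
$$\epsilon/(T+1)^2\le\mathsf F^*(t,x,q_1,X_1)-\mathsf F_*(t,y,q_2,X_2).$$
Send $\eta\to0$ along a sequence on which $z\to z_j$. If $z_j=0$, the right side tends to $0$. Otherwise, $|S(t,x,q_1)-S(t,y,q_2)|\le C|z_j|+o(1)$, and the right side is at most $C(j|z_j|^4+|z_j|)+o(1)$. For large $j$, both cases are contradictory. ∎

## B Proofs

### B.1 The Profile and Its Exponent

In this subsection, all constants are universal. In particular, they do not depend on $m$.

*Construction of $w$.* Let $W$ be symmetric and integrable, and let $\tau\ge\frac12$. The $\tau$-expectile of $N+W$ is the root $y\ge0$ of
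$$(2\tau-1)\,\mathbf E(N+W-y)_+=(1-\tau)y. \tag{B.1}$$
Here $\mathbf E(N+W-y)_+=\mathbf E g_y(|W|)$, where $g_y(v):=\frac12(\Psi(y-v)+\Psi(y+v))$ is convex and nondecreasing on $v\ge0$. So the iteration preserves oddness about $\frac12$, and it preserves order among odd profiles that are nonnegative on $[\frac12,1)$.

Set $\bar w(\tau):=2\log\frac\tau{1-\tau}$. The function $g_y(|\bar w|)$ is convex on $(0,1)$, so the midpoint rule underestimates its integral. Together with Jensen's inequality, this gives
$$\mathbf E(N+\bar w(J)-y)_+\le2\,\mathbf E\log(1+e^{(N-y)/2})\le2e^{1/8}\log(1+e^{-y/2}). \tag{B.2}$$
Take $\tau>\frac12$ and $y=\bar w(\tau)$. The right side is $2e^{1/8}\log(1/\tau)<4(1-\tau)$, while $y\ge4(2\tau-1)$. By (B.1), the iteration maps $\bar w$ strictly below itself on $(\frac12,1)$.

Hence $w_j$ increases on $[\frac12,1)$ to a limit $w\le\bar w$. It solves (3.1) by dominated convergence. Set
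$$L(y):=\mathbf E(Y-y)_+\quad\text{and}\quad\tau_*(y):=\min\{\tau(y),1-\tau(y)\}.$$
For $y\ge0$, (B.1), (B.2), and Jensen's inequality give
$$\tau_*(y)=\frac{L(y)}{y+2L(y)}\quad\text{and}\quad\Psi(y)\le L(y)\le3e^{-y/2}. \tag{B.3}$$
The quotient decreases strictly and continuously from $\frac12$ to $0$. So $w$ is an increasing bijection. ∎

Let $\vartheta(y):=\tau_*(y)/D(y)\in(0,1]$.

**Lemma B.1.** *For all $y\in\mathbb R$ and $x\ge0$:*

1. *$\tau_*(y)\ge ce^{-y^2}$;*
2. *$\vartheta(y)\ge(1+|y|)^{-2}$;*
3. *$\mathbf P(|W|\ge|y|-1)\le C(1+|y|)\tau_*(y)$;*
4. *$\mathbf P(|W|\ge|y|+x)\le Ce^{-x/2}\tau_*(y)$.*

*Proof.* By symmetry, take $y\ge0$. Item 1 follows from (B.3). Item 3 follows from (B.3) and $L(y)\ge\Psi(1)\mathbf P(W\ge y-1)$.

For item 2, (B.3) gives $1/\vartheta=1-yL'/L$. The function
$$e^{y^2/2}L(y)=(2\pi)^{-1/2}\,\mathbf E\int_0^\infty v\,e^{-(v-W)^2/2}e^{-y(v-W)}\,dv$$
is log-convex. Thus $-L'(y)/L(y)\le y+1/(2L(0))\le y+2$, which proves item 2.

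For item 4, note that $\nu_m([\tau,1))\le2(1-\tau)$ for every $\tau$. Therefore,
$$\mathbf P(W\ge z)\le2\tau_*(z)\le2L(z)/z\quad\text{for } z>0. \tag{B.4}$$
With (B.3), this settles the case $y\le10$. For $y>10$, let $A:=\sup_{x\ge0}e^{x/2}L(y+x)/L(y)$, which is finite by (B.3). Since $\Psi(v+x)\le e^{-x^2/2}\Psi(v)$ for $v\ge0$,
$$\begin{aligned}L(y+x)&=\mathbf E\Psi(y+x-W\wedge y)+\int_0^\infty\mathbf P(W>y+z)\,\bar\Phi(x-z)\,dz\\&\le e^{-x^2/2}L(y)+\frac{2A\,L(y)}{y}\int_{\mathbb R}e^{-z/2}\bar\Phi(x-z)\,dz .\end{aligned}$$
The last integral is $2e^{1/8}e^{-x/2}$. So $A\le e^{1/8}(1+4A/y)$, and hence $A\le3$. By (B.4),
$$\mathbf P(W\ge y+x)\le6e^{-x/2}L(y)/y\le12e^{-x/2}\tau_*(y).\qquad∎$$

By item 4, $\mathbf Ee^{|W|/4}\le C$. Also, for some $C_1\ge1$ and all $0<\mu\le\frac14$,
$$\mathbf E\big(e^{\mu(|W|-|y|)}-1\big)_+\le C_1\mu\,\tau_*(y). \tag{B.5}$$
Set $\mu_0:=1/(12C_1)$ and $k(y):=\mathbf E_y[N^2-1+2NW]$. The next lemma completes the proof of Proposition 3.1.

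**Lemma B.2.** *The kernel $P$ has a unique invariant probability measure $\lambda$. It satisfies $\lambda(\vartheta)\ge c$ and $\lambda(k)=p_m-2\le C$. A function $u$ exists with*
$$k+Pu-u=p_m-2\quad\text{and}\quad|u(y)|\le C(1+|y|)^4. \tag{B.6}$$
*For $0<\mu\le\mu_0$, the function $\mathcal V(y):=e^{\mu|y|}$ satisfies $P\mathcal V\le\mathcal V+C$.*

*Proof.* Split $Pg=Qg+\vartheta\,\mathbf Eg(W)$, where $Qg(y):=\mathbf E[(\omega_y-\tau_*(y))g(W)]/D(y)$. The kernel $Q$ is nonnegative, and $Q1=1-\vartheta$. By (B.5),
$$Q\mathcal V\le(1-\vartheta+C_1\mu\vartheta)\mathcal V\le(1-\vartheta/2)\mathcal V .$$
This proves the last claim.

Now take $\mu=\mu_0$. Telescoping gives $\sum_{j\ge0}Q^j\vartheta\le1$ and $\sum_{j\ge0}Q^j(\vartheta\mathcal V)\le2\mathcal V$. So $g\mapsto\sum_jQ^j(\vartheta g)(y)$ is a subprobability measure, and it gives mass at most $2e^{-\mu_0x}$ to $\{|\cdot|>|y|+x\}$. By Lemma B.1(2),
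$$|g|\le(1+|\cdot|)^2\quad\text{implies}\quad\sum_jQ^j|g|\le C(1+|\cdot|)^4. \tag{B.7}$$
This applies to $k/C$. Indeed, truncating at $N^2=4y^2$ and using Lemma B.1(1) gives $\mathbf E_yN^2\le4y^2+C$. Lemma B.1(4) gives $\mathbf E_yW^2\le2y^2+C$.

Let $\lambda_0:=\sum_j\operatorname{law}(W)Q^j$. By (B.7), its mass lies in $[1,C]$ and its second moment is at most $C$. Also, $\lambda_0(\vartheta)=\lambda_0(1-Q1)=1$, so $\lambda_0P=\lambda_0$. Set $\lambda:=\lambda_0/\lambda_0(1)$. Then $\lambda(\vartheta)\ge c$ and $\lambda(k)\le C$.

Any invariant probability measure $\lambda'$ satisfies $\lambda'=\lambda'Q+\lambda'(\vartheta)\operatorname{law}(W)$. Iterating and using $Q^j1\to0$ shows that $\lambda'=\lambda$.

By (3.1), $\mathbf E_yY=y$. Hence
$$k(y)=\mathbf E_y(Y-y)^2-1+y^2-\mathbf E_yW^2,$$
and invariance gives $\lambda(k)=p_m-2$. Finally, set $u:=\sum_jQ^j(k-\lambda(k))$. Then $\mathbf Eu(W)=\lambda_0(k-\lambda(k))=0$. So $Pu=Qu$, and (B.6) follows. ∎

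*Proof of Theorem 3.3.* By (3.1) and Gaussian integration by parts,
$$D(y)\,\mathbf E_y(Y-y)^2=\mathbf E[\psi_{\tau(y)}(Y-y)(N+W)]=D(y)+\mathbf E[\psi_{\tau(y)}(Y-y)W].$$
If $m=1$, then $W=0$, so $p_1=2$. For $m=2$, this identity gives the formula in Section 3.1.

In general, $z\mapsto\psi_{\tau(y)}(z)-\tau_*(y)z$ is nondecreasing. So the last expectation is at least $\tau_*(y)\mathbf{Var}(W)$, and
$$p_m-2\ge\lambda(\vartheta)\mathbf{Var}(W).$$
For $m\ge2$, we have $\nu_m([\frac34,1))\ge\frac16$, and $w(\frac34)$ is at least the $\frac34$-expectile of $N$. Hence $\mathbf{Var}(W)\ge c$. Lemma B.2 concludes the proof. ∎

### B.2 The High-Frequency Limit

From here on, we fix
$$M:=2M_0+1,\qquad\mu:=\frac{1\wedge(\kappa/M)}{32C_1},\qquad\mathcal V(y):=e^{\mu|y|}.$$
We often use that $\psi^\kappa_{\tau(y)}$ is nondecreasing and $1$-Lipschitz, with slope at least $\tau_*(y)$ on $[-\kappa,\kappa]$.

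Our first lemma will prevent barriers from touching $\theta_h$ at extreme levels.

**Lemma B.3.** *For each $C_0$, there are $y_0,\delta_0>0$, independent of $m$, with the following property. Suppose $0<\delta\le\delta_0$, $0\le\varsigma\le\delta^{1/3}$, $|y|\ge y_0$, and $\delta\mathcal V(y)\le M$. Let $R$ be any random variable with $\|R_+\|_j\le C_0j^5$ for all $j\ge1$. Then*
$$\mathbf E\,\psi^\kappa_{\tau(y)}\Big(\varsigma(Y-y)+\delta\big[\mathcal V(W)-\mathcal V(y)+R+C_0y^4\big]\Big)<0 .$$

*Proof.* Set $\xi:=\varsigma(Y-y)$, $\ell:=\delta\mathcal V(y)$, $\eta:=\mathcal V(y)^{-1/2}$, and
$$\Delta:=\ell\big(e^{\mu(|W|-|y|)}-1+\eta\big).$$
For large $y_0$, the argument of $\psi^\kappa_{\tau(y)}$ is at most $\xi+\Delta+\delta(R-\frac1{2\eta})_+$.

The moment bounds give $\mathbf E(R-v)_+\le C\exp(-cv^{1/5})$ for $v\ge0$. So, by Lemma B.1(1), the last term has expectation at most $\mu\ell\tau_*(y)$ for large $y_0$. Also, $\Delta\le0$ unless $|W|\ge|y|-1$. By (B.5) and Lemma B.1(3), for large $y_0$,
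$$\mathbf E\Delta_+\le\ell\big(C_1\mu+C\eta(1+|y|)\big)\tau_*(y)\le2C_1\mu\ell\,\tau_*(y).$$

Since $|y|\le\mu^{-1}\log(M/\delta)$, we have $\varsigma|y|\to0$ as $\delta\to0$. So, for large $y_0$ and small $\delta_0$, the event $\{\Delta\le-\ell/2,\ |\xi|\le\kappa/2\}$ has probability at least $\frac12$. The expectation in the statement is therefore at most
$$\mathbf E\psi^\kappa_{\tau(y)}(\xi)+\tau_*(y)\Big(3C_1\mu\ell-\frac{\ell\wedge\kappa}4\Big)\le\mathbf E\psi^\kappa_{\tau(y)}(\xi)-\frac{1\wedge(\kappa/M)}8\,\ell\,\tau_*(y).$$
By (3.1), the first term is at most $\mathbf E(|\xi|-\kappa)_+\le C\exp(-c\delta^{-1/3})$. By Lemma B.1(1), $\ell\tau_*(y)\ge c\delta\exp(-\mu^{-2}\log^2(M/\delta))$. The negative term dominates for small $\delta$. ∎

**Relaxed limits and barriers.** Consider a sequence $h\to0$. We allow $m$ to vary along it, provided $p_m$ converges to some $p$. Fix $\epsilon>0$. For $t\in\mathsf T_h\cap[-1,T]$, set
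$$U_h(t,x):=\sup_{\text{levels }\tau}\big[\theta_h(t,x,\tau)-\epsilon h\mathcal V(w(\tau))\big].$$
Define
$$U^\epsilon(t,x):=\limsup_{h\to0,\ (t',x')\to(t,x)}U_h(t',x').$$
Then $U^\epsilon$ is upper semicontinuous. Some level always lies in $[\frac14,\frac34]$, so $|U^\epsilon|\le M_0$.

Suppose $U^\epsilon-\varphi$ has a local maximum at $(t_0,x_0)\in(-1,T]\times\mathbb R^n$, where $\varphi$ is regular or flat. We add a constant and $(t-t_0)^2+|x-x_0|^4$ to $\varphi$, and then interpolate to $M_0+1$ outside a small neighborhood. So we may assume that $\varphi$ is bounded with bounded derivatives, and that the maximum is strict, global, and equal to $0$.

Set $s:=|\sigma^\top\nabla\varphi|$. Let $K:=\Delta_\infty\varphi(t_0,x_0)$ in the regular case, and $K:=0$ in the flat case. Define
$$F_a:=\Big(\partial_t\varphi+b(\cdot,\cdot,a)\cdot\nabla\varphi+\tfrac12\operatorname{tr}(\sigma\sigma^\top D^2\varphi)+r+(\log\gamma)\varphi\Big)(t_0,x_0)+\tfrac{p-2}2K .$$
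Our barrier is
$$\varphi_h(t,x,y):=c_h+\varphi(t,x)+\sqrt h\,s(t,x)\,y+\tfrac h2Ku(y)+\epsilon h\mathcal V(y).$$
Here $c_h$ is the least constant for which $\theta_h(t,x,\tau)\le\varphi_h(t,x,w(\tau))$ at all states, levels, and grid times in $[-1,T]$.

Lemmas B.4–B.7 do not use the greedy condition (2.2).

**Lemma B.4.** *Along a subsequence, $c_h\to0$, and there are grid points $(t_h,x_h)\to(t_0,x_0)$ and levels $\tau(y_h)$ with*
$$\theta_h(t_h,x_h,\tau(y_h))\ge\varphi_h(t_h,x_h,y_h)-h^2\quad\text{and}\quad\epsilon h\mathcal V(y_h)\le M .$$
*If $t_h=T$ infinitely often, then $t_0=T$ and $U^\epsilon(T,x_0)\le f(x_0)$.*

*Proof.* Along a subsequence, $\sup(U_h-\varphi)\to0$, and all $o(1)$-maximizers converge to $(t_0,x_0)$. Treating $|y|\le\log^2h$ and $|y|>\log^2h$ separately, we find
$$\big|\sqrt h\,sy+\tfrac h2Ku(y)\big|\le o(1)\,\big(1+\epsilon h\mathcal V(y)\big)\quad\text{uniformly}.$$
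Consider maximizing $\theta_h-\varphi-\epsilon h\mathcal V$, with or without subtracting these two corrections. In both problems, $\epsilon h\mathcal V$ is bounded at near-maximizers, so the corrections are $o(1)$ there.

Hence $c_h\to0$, and $h^2$-maximizers of the corrected problem are $o(1)$-maximizers of the uncorrected one. At such points,
$$0\le\epsilon h\mathcal V(y_h)=\theta_h(t_h,x_h,\tau(y_h))-U^\epsilon(t_0,x_0)+o(1).$$
This gives the remaining claims. ∎

Now suppose $t_h<T$. Pass to a subsequence on which $a^\star(t_h,x_h)$ is a fixed action $a^\star$, and write $(t,x)$ for $(t_h,x_h)$. Let $\mathbf E^a$ denote expectation when the next state is $X'=X^a_{t+h}$. Define the target and its upper bound:
$$\begin{aligned}\Xi&:=hr(t,x)+\gamma^h\theta_h(t+h,X',J),\\ Z&:=hr(t,x)+\gamma^h\varphi_h(t+h,X',W)+(1-\gamma^h)\epsilon h\mathcal V(W)\ \ge\ \Xi .\end{aligned}$$
Set $z_h:=c_h+\varphi(t,x)$ and $\varsigma:=\sqrt h\,s(t,x)$. Choose a unit vector $e$ with $\sigma^\top\nabla\varphi=se$ at $(t,x)$, and realize $N$ as $e\cdot(B_{t+h}-B_t)/\sqrt h$. Define $R^a$ and $H_a$ by
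$$Z=z_h+\varsigma Y+\epsilon h\mathcal V(W)+hR^a,\qquad H_a(y,z):=\mathbf E^a\psi^\kappa_{\tau(y)}\big(Z-\varphi_h(t,x,y)-hz\big).$$
Observe that
$$Z-\varphi_h(t,x,y)=\varsigma(Y-y)+h\big[R^a-\tfrac K2u(y)+\epsilon\mathcal V(W)-\epsilon\mathcal V(y)\big]. \tag{B.8}$$

**Lemma B.5.** *We have $\|R^a\|_j\le Cj^4$ for all $j\ge1$. In the flat case, $R^a\to F_a$ in every $L^j$. In the regular case, uniformly for bounded $y$ and $z$,*
$$H_a(y,z)=hD(y)\big[F_a+\epsilon(P\mathcal V-\mathcal V)(y)-z\big]+o(h). \tag{B.9}$$

*Proof.* By definition,
$$\begin{aligned}hR^a={}&hr(t,x)+(\gamma^h-1)c_h+\big[\gamma^h\varphi(t+h,X')-\varphi(t,x)-\varsigma N\big]\\&+\sqrt h\,W\big[\gamma^hs(t+h,X')-s(t,x)\big]+\gamma^h\tfrac h2Ku(W).\end{aligned}$$
By Itô's formula and the Burkholder–Davis–Gundy inequality, the first bracket has $L^j$ norm at most $Cj^2h$. Since $s$ is bounded and Lipschitz, the second has norm at most $Cj\sqrt h$. The moment bound follows from $\|W\|_j\le Cj$ and (B.6).

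Let $\tilde B_v:=(B_{t+hv}-B_t)/\sqrt h$, and let $A:=D_x(\sigma^\top\nabla\varphi)\,\sigma$ at $(t,x)$. In both cases, $s$ is $C^1$ near $(t_0,x_0)$. Expanding the two brackets one order further gives
$$R^a=F_a-\tfrac{p-2}2K+\int_0^1A\tilde B_v\cdot d\tilde B_v+W\,\nabla s\cdot\sigma\tilde B_1+\tfrac K2u(W)+o_{L^1}(1).$$
In the flat case, $K=0$, while $A$ and $\nabla s$ tend to $0$. With the moment bound, this proves the second claim.

In the regular case, $e\cdot Ae=\nabla s\cdot\sigma e\to K$. The components of $\tilde B$ orthogonal to $e$ are independent of $e\cdot\tilde B$, and the terms containing them have zero conditional mean. Hence
$$\mathbf E[R^a\mid N,W]=F_a+\tfrac K2\big(N^2-1+2NW+u(W)-(p-2)\big)+o_{L^1}(1). \tag{B.10}$$

For bounded $y$, the variable (B.8) has $L^3$ norm $O(\sqrt h)$. So replacing $\psi^\kappa$ by $\psi$ changes $H_a$ by $O(h^{3/2})$. Write the argument of $\psi$ as $\xi+h\zeta$, with $\xi=\varsigma(Y-y)$ and $\zeta$ bounded in $L^2$. Then
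$$|\psi_{\tau(y)}(\xi+h\zeta)-\psi_{\tau(y)}(\xi)-h\omega_y\zeta|\le h|\zeta|\mathbf 1_{\{|\xi|\le h|\zeta|\}} .$$
The right side has expectation $o(h)$, because $\varsigma\ge c\sqrt h$ and $Y$ has density at most $1$. By (3.1), $H_a=hD(y)\mathbf E_y\zeta+o(h)$. Now (B.10) and (B.6) give (B.9). ∎

**Lemma B.6.** *The sequence $y_h$ is bounded, and $F_{a^\star}\ge-C_2\epsilon$, where $C_2$ does not depend on $\epsilon$, $\varphi$, or $(t_0,x_0)$.*

*Proof.* By (2.1) and Lemma B.4,
$$0\le\mathbf E^{a^\star}\psi^\kappa_{\tau(y_h)}\big(\Xi-\varphi_h(t,x,y_h)+h^2\big)\le H_{a^\star}(y_h,-h). \tag{B.11}$$
Apply Lemma B.3 to (B.8), with $\delta=\epsilon h$ and $R=(R^{a^\star}+h)/\epsilon$. It shows that $y_h$ is bounded. In the regular case, (B.9) and $P\mathcal V-\mathcal V\le C$ finish the proof.

In the flat case, we may suppose $F_{a^\star}<0$. Then $\sup_jj^{-5}\|R_+\|_j\to0$, by Lemma B.5. Since $K=0$, Lemma B.3 applies with $C_0=1$. So, for small $h$, the bound on $y_h$ does not depend on $\epsilon$ or $\varphi$. Replacing $\psi^\kappa$ by $\psi$ as before, and using (3.1),
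$$0\le H_{a^\star}(y_h,-h)\le h\big[\tau_*(y_h)F_{a^\star}+\epsilon\,\mathbf E\mathcal V(W)\big]+o(h).$$
The claim follows. ∎

The next lemma takes the place of monotonicity of the greedy backup.

**Lemma B.7.** *Let $m$ be fixed and $\varphi$ be regular. For all actions $a$ and $a'$,*
$$\int\big|\Theta_h(t,x,a,\tau)-\Theta_h(t,x,a',\tau)-h(F_a-F_{a'})\big|\,\nu_m(d\tau)=o(h).$$

*Proof.* By Girsanov's theorem, the density of $X^a_{t+h}$ with respect to $X^{a'}_{t+h}$ is $1+O(\sqrt h)$ in $L^4$. So, for any function $g$ of $(X',J)$,
$$|\mathbf E^ag-\mathbf E^{a'}g|\le C\sqrt h\,\big(\mathbf E^{a'}|g|^{4/3}\big)^{3/4}. \tag{B.12}$$

*Step 1: the target is close to the barrier.* Set $\Gamma:=Z-\Xi\ge0$ and $v:=Z-\varphi_h(t,x,y_h)+h^2$. By (B.11) and (B.9),
$$\tau_*(y_h)\,\mathbf E^{a^\star}\big[\Gamma\wedge\tfrac\kappa2;\ |v|\le\tfrac\kappa2\big]\le H_{a^\star}(y_h,-h)\le Ch .$$
Also, $\Gamma\le C+|v|$ and $\mathbf E^{a^\star}v^2\le Ch$. Therefore,
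$$\mathbf E^{a^\star}[\Gamma+\Gamma^2]\le Ch. \tag{B.13}$$

*Step 2: central levels.* Let $y$ and $z$ be bounded. Now set $v:=Z-\varphi_h(t,x,y)$ and
$$I_z:=\psi^\kappa_{\tau(y)}(v-hz)-\psi^\kappa_{\tau(y)}(v-hz-\Gamma)\in[0,\Gamma].$$
By (B.12) and (B.13), $\mathbf E^aI_z=\mathbf E^{a^\star}I_z+O(h^{5/4})$.

Moreover, $|I_z-I_0|\le2h|z|$. Since $\psi^\kappa$ is piecewise linear, for small $h$ we have $I_z=I_0$ on
$$\{\Gamma\le h^{3/4},\ 2h^{3/4}\le|v|\le\kappa/2\}.$$
Under $a^\star$, this event has probability tending to $1$, by (B.8) and (B.13). So $\mathbf E^aI_z=\mathbf E^{a^\star}I_0+o(h)$. Subtracting this from (B.9) gives
$$\mathbf E^a\psi^\kappa_{\tau(y)}\big(\Xi-\varphi_h(t,x,y)-hz\big)=hD(y)\big[F_a+d_h(y)-z\big]+o(h),$$
where $d_h(y)$ is bounded and does not depend on $a$ or $z$. The left side is nonincreasing in $z$. Hence, uniformly over levels $\tau(y)$ with $y$ bounded,
$$\Theta_h(t,x,a,\tau(y))=\varphi_h(t,x,y)+h\big(F_a+d_h(y)\big)+o(h). \tag{B.14}$$
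This proves the lemma for finite $m$.

*Step 3: extreme levels when $m=\infty$.* By (B.13), $\mathbf E^{a^\star}(\Xi-z_h)^2\le Ch$. Since $\Xi$ is bounded, (B.12) extends this bound to every action. For $d>0$, set
$$A^a_\pm:=\mathbf E^a\big[(\Xi-z_h-d)_\pm\wedge\kappa\big]\quad\text{and}\quad\varrho_a(d):=\frac{A^a_+}{A^a_++A^a_-}.$$
Let $C'\sqrt h\le d\le M$, with $C'$ large. Chebyshev's inequality gives
$$A_+^a\le Ch/d,\qquad A^a_-\ge cd,\qquad\mathbf E^a(\Xi-z_h-d)_+^{4/3}\le Chd^{-2/3}.$$
By (B.12), $|A_+^a-A_+^{a'}|\le Ch^{5/4}d^{-1/2}$ and $|A_-^a-A_-^{a'}|\le C\sqrt h\,d$. Thus
$$|\varrho_a(d)-\varrho_{a'}(d)|\le Ch^{5/4}d^{-3/2}+Ch^{3/2}d^{-2}\le Ch^{5/4}d^{-3/2}.$$

Fix a large $y_1$. By Step 2, for small $h$, we have $\mathbf E^a\psi^\kappa_\tau(\Xi-z_h-\varsigma y_1/2)>0$ at $\tau=\tau(y_1)$. The same then holds at all larger $\tau$. So, at these levels, every root lies in $(z_h+\varsigma y_1/2,\ z_h+M]$.

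If $z_h+d$ lies strictly between the roots for $a$ and $a'$ at level $\tau$, then $1-\tau$ lies between $\varrho_a(d)$ and $\varrho_{a'}(d)$. By Fubini's theorem,
$$\int_{\tau(y_1)}^1|\Theta_h(t,x,a,\tau)-\Theta_h(t,x,a',\tau)|\,d\tau\le\int_{\varsigma y_1/2}^M|\varrho_a-\varrho_{a'}|\le\frac{Ch}{\sqrt{y_1}},$$
with $C$ independent of $y_1$. Levels below $\tau(-y_1)$ are handled symmetrically. We combine these bounds with (B.14), send $h\to0$, and then send $y_1\to\infty$. ∎

*Proof of Theorem 3.4.* Assume that $m$ is fixed or that there is only one action.

*Subsolution.* For $t_0<T$, Lemma B.6 gives $\max_aF_a\ge-C_2\epsilon$. By Lemma A.1, $U^\epsilon$ is a subsolution of (3.2) with $r+C_2\epsilon$ in place of $r$. Since $\log\gamma\le0$, the function $U^\epsilon-C_2\epsilon(T-t)$ is a subsolution of (3.2).

*Terminal condition.* Given $\bar x$, let $(t_0,x_0)$ maximize $U^\epsilon-A(T-t)-j|x-\bar x|^4$. This test function is regular or flat at $(t_0,x_0)$, and
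$$A(T-t_0)+j|x_0-\bar x|^4\le2M_0.$$
For $A$ large depending on $j$, we have $t_0>-1$ and $F_a<-C_2\epsilon$ for every $a$. Lemmas B.4 and B.6 then force $t_0=T$ and $U^\epsilon(T,\bar x)\le U^\epsilon(T,x_0)\le f(x_0)$. Sending $j\to\infty$ gives $U^\epsilon(T,\cdot)\le f$.

*Supersolution.* Note that $\psi^\kappa_{1-\tau}(-z)=-\psi^\kappa_\tau(z)$. So $-\Theta_h(t,x,a,1-\tau)$ and $-\theta_h(t,x,1-\tau)$ satisfy Definition 2.2 with rewards $(-r,-f)$, except that (2.2) is reversed. Let $\tilde U^\epsilon$ be their relaxed limit. Lemmas B.4–B.7 and the terminal argument apply to it.

We claim that, for this reflected problem, $F_{a^\star}=\min_aF_a$. This is immediate with one action. It also holds for flat $\varphi$, since $F_a$ then does not depend on $a$. In the remaining case, Lemma B.7, the reversed (2.2), and $\beta\le\Lambda\nu_m$ give $h(F_{a^\star}-F_a)\le o(h)$ for every $a$.

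Therefore $\min_aF_a\ge-C_2\epsilon$. Apply Lemma A.1 and change signs, noting that $\Delta_\infty$ is odd. With $U_\epsilon:=-\tilde U^\epsilon$, we find that $U_\epsilon+C_2\epsilon(T-t)$ is a supersolution of (3.2), and that $U_\epsilon(T,\cdot)\ge f$.

*Convergence.* By Lemma A.2, $U^\epsilon\le U_\epsilon+2C_2\epsilon(T+1)$. Let grid points $(t_h,x_h)$ tend to $(t,x)$, and let levels $\tau_h$ remain in a compact subset of $(0,1)$. Since $|w|\le|\bar w|$,
$$U_\epsilon(t,x)\le\liminf\theta_h(t_h,x_h,\tau_h)\le\limsup\theta_h(t_h,x_h,\tau_h)\le U^\epsilon(t,x).$$
As $\epsilon$ is arbitrary, all such sequences have a common limit $V(t,x)$. Both $U^\epsilon$ and $U_\epsilon$ tend to $V$ uniformly as $\epsilon\to0$. So $V$ is continuous and solves (3.2), by the stability of viscosity solutions. It is the only solution, by Lemma A.2. Since $|\theta_h|\le M_0$ and $\nu_m([1-\eta,1))=\nu_m((0,\eta])\le2\eta$, the stated convergence follows.

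*Uniformity in $m$.* With one action, take any $h_i\to0$ and any $m_i$. By Theorem 3.3, $p_{m_i}$ converges to some $p$ along a subsequence. We have shown that the fixed points then converge to $V_p$. Applying this conclusion with time steps that vanish sufficiently fast, together with the result for each fixed $m_i$, shows that $V_{p_{m_i}}\to V_p$ locally uniformly. So the error in the theorem tends to $0$ along a subsequence of every such sequence $(h_i,m_i)$. This is the claimed uniformity. ∎

### B.3 Algorithmic Considerations

*Proof of Proposition 4.1.* Let $g_a\in\mathbb R^m$ be the left side of (2.1). For $a\ne a^\star$, the expected update of $\chi(t,x,a)$ is a positive multiple of $g_a$. The expected update of $\theta(t,x)$ is a positive combination of all the $g_a$. So every $g_a$ vanishes. By construction, $\Theta(t,x,a^\star)=\theta(t,x)$.

Suppose $\Theta(t,x,a)$ exceeded $\Theta(t,x,a^\star)$ at every level. Then $\chi(t,x,a)$ would exceed $\chi(t,x,a^\star)$ at every level, contradicting the choice of $a^\star$. So (2.2) holds with a point mass $\beta$. ∎

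*Proof of Theorem 4.3.* Let $c$ and $C$ be as in Theorem 3.3, and choose $c_0$ with $1<2c_0<1+c$. Consider
$$dX^{(v)}=-\frac{c_0X^{(v)}}{1+(X^{(v)})^2}\,dt+\sqrt v\,dB,\qquad X_0^{(v)}=0 .$$
Our MDP has $v=1$, $r=0$, and $\gamma=1$.

The speed measure of $X^{(v)}$ has density proportional to $(1+x^2)^{-c_0/v}$. It is finite for $v=1$ and infinite for $v\ge1+c$. The process $|X^{(v)}|$ is a one-dimensional reflected diffusion started at its lowest point. By coupling, its law increases stochastically with time and is dominated by the stationary law whenever one exists.

For $v=1$, we may therefore choose $R$ such that $\mathbf P(|X^{(1)}_T|\le R)\ge1-\epsilon$ for all $T$. Let $f$ be smooth, even, compactly supported, nonincreasing in $|x|$, and equal to $1$ on $[-R,R]$. This gives item 1.

For $v\in[1+c,C]$, there is no invariant probability measure, so $\mathbf Ef(X_T^{(v)})$ decreases to $0$ as $T\to\infty$. This expectation is continuous in $v$. By Dini's theorem, a single $T$ makes it at most $\epsilon/2$ for all such $v$. By the Feynman–Kac formula,
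$$V_{p_m}(0,0)=\mathbf Ef\big(X_T^{(p_m-1)}\big)\le\epsilon/2\quad\text{for all } 2\le m\le\infty .$$
Item 2 follows from the uniform statement in Theorem 3.4. ∎

*Proof of Proposition 4.4.* Let $\bar\sigma:=\max_a\sigma_a$. Let $\mathcal K$ be the compact set of vectors $v$, indexed by the levels and odd about $\frac12$, with $0\le v\le\bar\sigma\bar w$ at the levels above $\frac12$. Let $\mathcal E^h_av(\tau)$ be the unique root $z$ of
$$\mathbf E\psi_\tau^{\kappa/\sqrt h}(\sigma_aN+v(J)-z)=0 .$$
The map $\mathcal E^h_a$ preserves oddness, and its values increase with $\tau$. As $h\to0$, it converges uniformly on $\mathcal K$ to the corresponding expectile map $\mathcal E_a$.

By (B.1), $\mathcal E_av(\tau)$ is strictly increasing in $\sigma_a$ for $\tau>\frac12$. By the construction of $w$, it lies strictly between $0$ and $\bar\sigma\bar w(\tau)$. So $\mathcal E_a^h$ preserves $\mathcal K$ for small $h$. By backward induction,
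$$\Theta_h(t,x,a,\cdot)=x+c(t)+hb_a+\sqrt h\,\mathcal E_a^hv_t\quad\text{for some } c(t)\in\mathbb R \text{ and } v_t\in\mathcal K .$$

The $\alpha$-CVaR is an average with weights $\beta_1\ge\dots\ge\beta_m$, where $\beta_1>\beta_m$. On an odd increasing vector $v$, it equals
$$-\sum_{\tau_i>1/2}(\beta_{m+1-i}-\beta_i)\,v(\tau_i).$$
By compactness, the last term of $\Theta_h$ therefore favors the least volatile action by at least $c'\sqrt h$, with $c'>0$ independent of $t$, $x$, and small $h$. The drifts contribute only $O(h)$. ∎
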